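# A Short Proof of Exact Recovery for K-Best Transformation Synchronization

Claude

*Autonomous unpublished manuscript*

## A. Exact Recovery by Propagation and Clustering

Sun, Zhuo, Mohan and Huang [6, 7] showed that propagating transformations from a root object, and keeping the $K$ most popular ones at each object, recovers all $K$ ground-truth transformations under a random noise model. This section gives a short proof of their theorem [7, Theorem A.1], with the same density and noise threshold. The proof has two lemmas and uses only the Chernoff bound as an outside tool. It also allows the incorrect measurements to be chosen adversarially.

As in that theorem, $K$ is the true order of the symmetry group. Estimating $K$ and extracting a single best solution are separate results of [6, 7], and are not treated here.

### A.1. Recovery under the Random Noise Model

The objects are the vertices $1,\dots,n$, and vertex $1$ is the root. Discretized transformations form a fixed finite set $\mathcal S$ of $N>K$ *labels*. Vertex $i$ has a set $\mathcal T_i^\star\subset\mathcal S$ of $K$ *correct* labels.

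A measurement on an edge $\{i,j\}$ consists of two maps $f_{j\to i},f_{i\to j}:\mathcal S\to\mathcal S$, which transport labels along the edge. Each pair of vertices has $K$ correct measurements. As in [7], these have two properties, in each direction: each of them maps $\mathcal T_j^\star$ onto $\mathcal T_i^\star$, and no two of them agree on any label. For example, if $H$ is the symmetry group and $\mathcal T_i^\star=T_iH$, the correct maps are $s\mapsto T_ihT_j^{-1}s$ for $h\in H$.

The input is generated as follows.

- Each pair of vertices is an edge with probability $p_e$, independently.
- Each edge is independently *good* with probability $p_g$, and then carries a uniformly random correct measurement.
- The other edges carry arbitrary maps, which may depend on all of the above.

The two properties imply that, for all labels $s$ and $s'$,

$$\Pr\big[\{i,j\}\text{ is a good edge and }f_{j\to i}(s)=s'\big]\le\frac{p_ep_g}{K},\tag{1}$$

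with equality when $s\in\mathcal T_j^\star$ and $s'\in\mathcal T_i^\star$.

We state the algorithm in the form analyzed in [7]. Vertex $i$ holds a set $\mathcal T_i^{(t)}$ after iteration $t$. The root always holds one fixed correct label, the identity, and all other sets start empty. Iteration $t$ performs two steps at every vertex $i\ge2$.

- **Propagation**: each neighbor $j$ casts one vote for every label in $f_{j\to i}(\mathcal T_j^{(t-1)})$.
- **Clustering**: among the labels that received a vote, $\mathcal T_i^{(t)}$ keeps the $K$ with the most votes, or all of them if there are fewer than $K$. Ties are broken arbitrarily.

We keep the division into an exploration stage and a final stage from [7], but follow a single quantity through both. A *configuration* is a family $\mathcal T=(\mathcal T_i)_{i\ge2}$ of sets of at most $K$ labels. Its *error* counts the correct labels that are missing and the incorrect labels that are present:

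$$\operatorname{err}(\mathcal T)=\sum_{i\ge2}|\mathcal T_i\,\triangle\,\mathcal T_i^\star|.$$

A count of votes shows that the error is at most $\frac23nK$ after $d$ iterations. A union bound shows that one iteration shrinks the error of every such configuration by a factor of at least $Kn^{1/d}$.

Throughout, we fix an integer $d\ge2$ and constants $0<\epsilon<1$ and $p_g>0.75^{1/d}$, and put $p_e=n^{\frac1{d-\epsilon}-1}$. (In [7], $d>3$ is the diameter of the graph.) Write

$$\Delta=np_e,\qquad q=p_g^d,\qquad\text{so that}\qquad n=\Delta^{d-\epsilon},\qquad q>\tfrac34.$$

*With high probability* means with probability at least $1-\exp(-n^c)$, for some constant $c>0$ and all large $n$.

We use the Chernoff bound in the following form [3, Chapter 1]. Let $Y$ be a sum of independent variables with values in $[0,\beta]$, and let $0<\eta\le1$. Then

$$\Pr[Y\ge(1+\eta)\mu]\le e^{-\eta^2\mu/(3\beta)}\ \text{ if }\mu\ge\mathbb EY,\qquad \Pr[Y\le(1-\eta)\mathbb EY]\le e^{-\eta^2\mathbb EY/(2\beta)}.$$

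In particular, a binomial variable whose mean is at least a positive power of $n$ equals $1+o(1)$ times its mean with high probability. Hence, with high probability,

$$\text{every vertex has }(1+o(1))\Delta\text{ edges, of which }(p_g+o(1))\Delta\text{ are good.}\tag{2}$$

**Exploration stage.** In iteration $d$, the correct labels receive at least about a fraction $q$ of all votes, spread evenly among them. The remaining votes are too few to displace a third of these labels.

**Lemma A.1.** ***(Error after exploration)*** *With high probability, $\operatorname{err}(\mathcal T^{(d)})\le\frac23nK$.*

*Proof.* Let $\Gamma_t$ and $B_t$ be the sets of vertices at distance exactly $t$ and at most $t$ from the root, with $B_{-1}=\emptyset$. After iteration $t$, only vertices of $B_t$ hold labels.

Let $W_t$ be the total number of votes in iteration $t$, with $W_0=0$. Every label held outside the root has just received a vote. So (2) gives $W_{t+1}\le(1+o(1))\Delta(W_t+1)$, and it also bounds the growth of $B_t$. Thus

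$$W_d\le(1+o(1))\Delta^d,\qquad |B_t|\le2\Delta^t\quad(0\le t\le d-1).\tag{3}$$

Let $U_t\subseteq\Gamma_t$ consist of the vertices whose shortest path from the root is unique and uses only good edges, so $U_0=\{1\}$. By induction, after iteration $t$ each vertex of $U_t$ holds exactly one label: the correct label transported from the root along this path.

Run a breadth-first search, revealing the edges, which of them are good, and the measurements on the good ones. Condition on the outcome for all pairs that meet $B_{t-1}$. This determines $B_t$, $U_t$ and the labels just described, and leaves the pairs between $\Gamma_t$ and the complement of $B_t$ unexamined. We need only consider outcomes for which $|B_t|\le2\Delta^t$.

A vertex outside $B_t$ belongs to $U_{t+1}$ exactly when it has a single edge to $\Gamma_t$, and that edge is good and ends in $U_t$. Therefore, conditionally,

$$|U_{t+1}|\sim\operatorname{Bin}\big(n-|B_t|,\ |U_t|\,p_ep_g(1-p_e)^{|\Gamma_t|-1}\big).$$

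For $t\le d-2$ we have $|B_t|=o(n)$ and $p_e|\Gamma_t|\le2\Delta^{d-1}/n=o(1)$, so the mean is $(1-o(1))p_g\Delta|U_t|$. By induction, with high probability,

$$|U_{d-1}|\ge(1-o(1))(p_g\Delta)^{d-1}.$$

Now condition in the same way with $t=d-1$. Fix $i\notin B_{d-1}$ and $a\in\mathcal T_i^\star$. By the equality case of (1), the number of votes for $a$ that reach $i$ from $U_{d-1}$ along good edges in iteration $d$ is $\operatorname{Bin}(|U_{d-1}|,p_ep_g/K)$. Since $\Delta^d/n=\Delta^\epsilon$ is a positive power of $n$, with high probability every such pair $(i,a)$ receives at least

$$m=(q-o(1))\frac{\Delta^d}{nK}$$

votes. There are $(1-o(1))nK$ such pairs. By (3), at most $(1-q+o(1))\Delta^d$ votes are left for incorrect labels.

Each vertex $i\notin B_{d-1}$ keeps exactly $K$ labels, so it keeps as many incorrect labels as it drops correct ones. Each incorrect label that it keeps has at least as many votes as a dropped correct label, hence at least $m$. Each vertex of $B_{d-1}$ has error at most $2K$. Consequently

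$$\operatorname{err}(\mathcal T^{(d)})\le\frac{2(1-q+o(1))\Delta^d}{m}+2K|B_{d-1}|=\Big(\frac{2(1-q)}{q}+o(1)\Big)nK.$$

This is below $\frac23nK$ for large $n$, because $q>\frac34$. □

**Final stage.** From now on, the current configuration depends on the edges that are used to update it. We therefore prove a statement about all configurations at once, as Chen and Candès [2] do for the projected power method.

**Lemma A.2.** ***(Uniform contraction)*** *With high probability, the following holds for every configuration $\mathcal T$ with $\operatorname{err}(\mathcal T)\le\frac23nK$. If one iteration turns $\mathcal T$ into $\mathcal T'$, then*

$$\operatorname{err}(\mathcal T')\le\frac{\operatorname{err}(\mathcal T)}{Kn^{1/d}}.$$

*Proof.* For a vertex $i\ge2$ and labels $a\in\mathcal T_i^\star$ and $b\notin\mathcal T_i^\star$, define

$$X_{\mathcal T}(i,a,b)=\sum_{j\ge2:\ \{i,j\}\text{ good}}\Big(\mathbf 1[a\notin f_{j\to i}(\mathcal T_j)]+\mathbf 1[b\in f_{j\to i}(\mathcal T_j)]\Big).$$

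Say that $\mathcal T$ *threatens* $i$ if $X_{\mathcal T}(i,a,b)\ge0.7\Delta$ for some such $a$ and $b$. This notion involves only the good edges.

Suppose $i$ is not threatened. Let $g_i$ be the number of neighbors appearing in the sum, and let $r_i$ be the number of other neighbors. For all $a$ and $b$ as above, (2) gives

$$\text{votes}(a)-\text{votes}(b)\ge g_i-r_i-X_{\mathcal T}(i,a,b)\ge(2p_g-1-o(1))\Delta-0.7\Delta>0,$$

since $2p_g-1>\sqrt3-1>0.73$. Thus $\mathcal T_i'=\mathcal T_i^\star$.

A threatened vertex contributes at most $2K$ to $\operatorname{err}(\mathcal T')$. So it suffices to show that every configuration with error $z\le\frac23nK$ threatens at most $\rho z$ vertices, where

$$\rho=\frac1{2K^2n^{1/d}}.$$

For $z=0$ all the sums vanish. Let $z\ge1$ and put $u=\lceil\rho z\rceil\le z$. Fix a configuration $\mathcal T$ with error $z$, and fix $u$ triples $(i,a,b)$ with distinct vertices $i$. Let $Y$ be the sum of the $u$ corresponding values $X_{\mathcal T}(i,a,b)$.

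The first indicator in $X_{\mathcal T}$ equals $1$ only if the edge maps a label of $\mathcal T_j^\star\setminus\mathcal T_j$ to $a$. The second equals $1$ only if it maps a label of $\mathcal T_j\setminus\mathcal T_j^\star$ to $b$. Summing (1) over the $z$ errors gives

$$\mathbb EY\le u\cdot\frac{zp_e}{K}\le\tfrac23\Delta u.$$

Different pairs of vertices contribute independently to $Y$. Each pair contributes at most $4$, namely at most $2$ at either endpoint. The Chernoff bound with $\mu=\frac23\Delta u$, $\eta=\frac1{20}$ and $\beta=4$ yields

$$\Pr[Y\ge0.7\Delta u]\le e^{-\Delta u/7200}\le e^{-\rho\Delta z/7200}.$$

A configuration is determined by its $z$ errors, so there are at most $(nN)^z$ choices for $\mathcal T$. There are at most $(nN^2)^u\le(nN)^{2z}$ choices for the triples. Hence the probability that some configuration with error $1\le z\le\frac23nK$ threatens $\lceil\rho z\rceil$ or more vertices is at most

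$$\sum_{z\ge1}\Big((nN)^3e^{-\rho\Delta/7200}\Big)^z.$$

Since $\rho\Delta=n^{\frac{\epsilon}{d(d-\epsilon)}}/(2K^2)$, this sum is at most $\exp(-n^c)$ for some $c>0$ and all large $n$. □

The two lemmas give the recovery theorem.

**Theorem A.1.** *Let the input follow the model above, with $p_e=n^{\frac1{d-\epsilon}-1}$ and $p_g>0.75^{1/d}$, where $d\ge2$ is an integer and $0<\epsilon<1$. With high probability,*

$$\mathcal T_i^{(l)}=\mathcal T_i^\star\qquad\text{for all }2\le i\le n\text{ and all }l\ge2d.$$

*This holds simultaneously for every choice of the maps on the edges that are not good, and for every way of breaking ties.*

*Proof.* The events used in the two lemmas involve only the graph and its good edges with their measurements. On their intersection, Lemma A.2 applies to $\mathcal T^{(d)}$ and then to every later iterate. For $l\ge2d$,

$$\operatorname{err}(\mathcal T^{(l)})\le\tfrac23nK\cdot(Kn^{1/d})^{-d}<1.$$

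The error is an integer, so it is zero. □

The failure probabilities are summable in $n$. By the Borel–Cantelli lemma, recovery also holds almost surely for all large $n$.

### A.2. Variants of the Model

**Unequal probabilities.** Suppose the $K$ correct measurements on an edge are not equally likely, but each has probability at least $p/K$, where $p>0.75^{1/d}$. Treat the excess probability as belonging to the edges that are not good. Since those edges may carry any maps, Theorem A.1 applies with $p$ in place of $p_g$. For the model with bias $\delta\ge0$ in [7, Eq. (1)], this gives $p=p_g\big(1-\frac{K\delta}{K-1}\big)$.

**Transformations without discretization.** The theorem remains true when $\mathcal S$ is an infinite group such as $SE(3)$, with $H$ a subgroup of order $K$ and the correct maps as in the example of Section A.1. Finiteness was used only to count configurations and triples in Lemma A.2, and that count can be reduced to $2K$ labels per vertex as follows.

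Choose a representative $\gamma$ of each right coset $H\gamma\ne H$, and fix one representative $\gamma_0$. Every incorrect label at $j$ is uniquely of the form $T_jh\gamma$ with $h\in H$. Let $\phi_j$ send this label to $T_jh\gamma_0$ and leave correct labels unchanged. On a good edge, $\phi_i\circ f_{j\to i}=f_{j\to i}\circ\phi_j$. Therefore the configuration $\phi\mathcal T=(\phi_j(\mathcal T_j))_{j\ge2}$ satisfies

$$\operatorname{err}(\phi\mathcal T)\le\operatorname{err}(\mathcal T),\qquad X_{\phi\mathcal T}(i,a,\phi_i(b))\ge X_{\mathcal T}(i,a,b).$$

It thus suffices to bound the number of threatened vertices when all labels at $j$ lie in $T_jH\cup T_jH\gamma_0$. The union bound of Lemma A.2 does this with $N=2K$.

## B. Comparison with Earlier Analyses

The only earlier proof of the theorem that we know of is the one in [7]. We take from it the two stages, the use of breadth-first search, and the observation that each level of the search costs a factor $p_g$. That proof has five lemmas, whose roles are filled here as follows.

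| Step in [7] | Replacement |
|---|---|
| Diameter and layer sizes, quoted from Bollobás [1] (Lemma A.1) | The degree bound (2) and one binomial recursion |
| Correct rate of each layer, with separate cases for one parent and several parents (Lemma A.2) | One count of votes in iteration $d$, with no analysis of earlier collisions |
| Distribution of neighbors among layers, recovery of the last layer, and backward induction over layers (Lemmas A.3–A.5) | One union bound, with no reference to layers |

Contraction that is uniform over all estimates is an established way to handle reused measurements. Besides Chen and Candès [2, Remark 4], Huroyan and Lerman [5] prove such a bound for permutation synchronization. Both works estimate one label per vertex, start from a spectral initialization, and use spectral norm bounds. Taking a union bound over all current states and all sets of vertices that could err next is standard for majority dynamics; see Fountoulakis, Kang and Makai [4]. Lemma A.2 adapts that device to sets of $K$ labels. Its basin is large enough for the vote count of Lemma A.1 to reach it directly.
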